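# A Short Proof of the Regret Bound of Online Double Oracle

Claude

*Autonomous unpublished manuscript*

## Abstract

Online Double Oracle (ODO) solves large zero-sum games by restarting multiplicative weights whenever an oracle finds a new strategy. Its main guarantee, due to Dinh et al., is a regret bound of $\sqrt{Tk\log(k)/2}$, where $k$ is the size of the effective strategy set. We derive this bound from one observation: a certain product of probabilities starts at $1/k!$, grows exponentially with the regret, and cannot exceed one. The published inequality is false in some small cases, whatever the learning rate. We prove it with an additive $k$ in all cases, and exactly as published for all but finitely many pairs $(k,T)$ with $k\ge2$. We also give learning rates that attain the same leading constant without knowledge of $k$ or $T$.

## 1 Introduction

When a zero-sum game has too many pure strategies to list, a player can work with a small subset and enlarge it on demand. Double Oracle (DO) methods [10] do this by calling a best-response oracle. Dinh et al. [5] combined that idea with the Multiplicative Weights Update (MWU) [6]. They call the resulting learner *Online Single Oracle* (OSO), and its self-play version *Online Double Oracle*. Their main result [5, Theorem 4] states that the regret of OSO after $T$ rounds satisfies

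$$
R_T\le B:=\sqrt{\frac{Tk\log k}{2}}, \tag{1}
$$

where $k$ is the number of pure strategies in use at round $T$.

Their proof divides the run into $k$ time windows and invokes the optimally tuned MWU theorem in each one. It then combines the $k$ square roots using the Cauchy–Schwarz inequality and Stirling's approximation. Two points need attention. **Firstly**, the proof assumes that the best response to a whole window lies in that window's strategy set. However, OSO closes a window precisely when the oracle returns a strategy outside the set. Because of this, (1) can fail (Remark 1). **Secondly**, tuning MWU in this way requires the length of every window in advance.

In this paper, we use one learning rate for the whole run. The regret bound then follows from a single chain of inequalities, whose only analytic input is Hoeffding's lemma. The MWU theorem, the separate tunings, Cauchy–Schwarz and Stirling all drop out, and the closing round of each window is accounted for. The complete proof is in Section 4.1. It also covers the original tuning (Remark 2). A separate argument in Section 4.2 removes all advance knowledge from the learning rate.

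**Table 1:** Analyses of OSO, with $B$ as in Equation (1).

| Analysis | Ingredients | Tuning depends on | Conclusion |
|---|---|---|---|
| Dinh et al. [5] | MWU theorem in each window, Cauchy–Schwarz, Stirling | all window lengths | $B$, if each window's set contains a best response to that window |
| Section 4.1 | Hoeffding's lemma, one product | $k$ and $T$ | $B+k$ always; $B$ under the assumption above; $B$ for all but finitely many $(k,T)$ with $k\ge2$ |
| Section 4.2 | Hoeffding's lemma, power means, telescoping | the past only | $B+k$ always; $B$ if $k\ge3$ and $T\ge288k\log k$ |

## 2 Related Work

Later work on DO methods keeps the window-by-window analysis. Tang et al. [11] use it, again with Cauchy–Schwarz, for extensive-form games. Wang et al. [12] recall the same proof for ODO and note that its uniform restarts have a total prior cost of $\log k!$. They also telescope one potential across expansions at a fixed learning rate. Their main theorems concern a different reinitialisation rule and measure regret against the discovered strategies.

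The ideas we use come from online learning. Treating a sequence of experts as one compound expert is standard in the study of tracking [8]. The closest precedent for our product is the branching-experts analysis of Gofer et al. [7], where the cost of a path is the logarithm of the product of its branching degrees. They also obtain bounds in terms of the number of experts that are ever in the lead. Cohen and Mannor [3] restart exponential weights on a growing set and charge a constant for each restart round, as we do. The inequality for decreasing learning rates in Appendix A is known [2, 4], and such rates have been used for branching experts [13]. Our contribution is the direct proof for OSO, the correction to the statement, and a schedule that preserves its constant.

## 3 Notations & Preliminaries

Let $A\in[0,1]^{n\times m}$ be the loss matrix of the row player, and let $\Pi$ be its set of $n$ pure strategies. In round $t$, the player chooses a distribution $\pi_t$ on $\Pi$ and then observes a loss vector $l_t\in[0,1]^n$. In a game, $l_t=Ac_t$ for the opponent's mixed strategy $c_t$, but our regret bounds allow arbitrary loss vectors. Logarithms are natural. The regret is

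$$
R_T=\sum_{t=1}^T\langle\pi_t,l_t\rangle-\min_{a\in\Pi}\sum_{t=1}^T l_t(a).
$$

### 3.1 Online Learning

**Definition 1 (Multiplicative Weights Update).** With learning rate $\mu>0$, MWU sets

$$
\pi_{t+1}(a)=\pi_t(a)\,\frac{e^{-\mu l_t(a)}}{Z_t},\qquad Z_t=\sum_{a'}\pi_t(a')e^{-\mu l_t(a')}. \tag{2}
$$

We need one classical estimate [9, 1], and we include its proof.

**Lemma 1 (Hoeffding).** *Let $p=\langle\pi_t,l_t\rangle$. For every $\mu>0$,*

$$
\log Z_t\le\log(1-p+pe^{-\mu})<-\mu p+\mu^2/8 .
$$

*Proof.* Convexity gives $e^{-\mu x}\le1-x+xe^{-\mu}$ on $[0,1]$, which yields the first inequality. Call the middle expression $f(\mu)$. Then $f(0)=0$, $f'(0)=-p$ and $f''=q(1-q)$, where $q=pe^{-\mu}/(1-p+pe^{-\mu})$. Thus $f''\le1/4$, with equality at no more than one point. Integrate twice. ∎

### 3.2 Online Single Oracle Method

> **Algorithm 1: Online Single Oracle [5]**
>
> Start with a set $\Pi_1$ containing one pure strategy. For $t=1,\dots,T$:
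>
> 1. If $t=1$ or $\Pi_t\ne\Pi_{t-1}$, open a new window and let $\pi_t$ be uniform on $\Pi_t$. Otherwise, obtain $\pi_t$ from $\pi_{t-1}$ by Equation (2).
> 2. Play $\pi_t$ and observe $l_t$.
> 3. Find $a_t\in\Pi$ with the least total loss over the current window so far, breaking ties by any fixed rule.
> 4. Set $\Pi_{t+1}=\Pi_t\cup\{a_t\}$.

The set $\Pi_t$ is the *effective strategy set*, and $k=|\Pi_T|$. At most one strategy is added per round, so the *time windows* $T_i=\{t\le T:|\Pi_t|=i\}$, for $i=1,\dots,k$, are nonempty intervals that partition the run. We write $L_i=\sum_{t\in T_i}l_t$.

Steps 3 and 4 do not involve $\pi_t$. For a given loss sequence, the windows and $k$ therefore do not depend on the learning rate, and tuning the rate in terms of them is not circular.

## 4 Analysis of Online Double Oracle

We begin with the regret bound of OSO. We then consider unknown $k$ and $T$, self-play, and approximate best responses. Section 4.1 does not rely on any of these extensions.

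### 4.1 Regret Bound of Online Single Oracle

**Theorem 1 (Regret Bound of OSO).** *For every loss sequence and every $\mu>0$, Algorithm 1 satisfies*

$$
R_T\le\frac{\log k!}{\mu}+\frac{\mu T}{8}+k. \tag{3}
$$

*If $k\ge2$ and $\mu=\sqrt{8k\log(k)/T}$, then $R_T\le B+k$ for every $T$, and $R_T\le B$ for $T\ge128\,k\log k$.*

*Proof.* Let $b_i$ be the oracle's answer in the next-to-last round of window $i$. If the window has only one round, let $b_i$ be any member of its strategy set. In either case, $b_i$ belongs to the window's set and is a best response to the window with its last round omitted. Hence

$$
L_i(b_i)\le L_i(a)+1\qquad\text{for every }a\in\Pi. \tag{4}
$$

The probability of $b_i$ starts at $1/i$. After we apply the update (2) once for each round of the window, it is still at most one. Multiplying over the windows, and then using Lemma 1 and Equation (4), we get

$$
\begin{aligned}
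1&\ge\prod_{i=1}^k\Big(\frac1i\prod_{t\in T_i}\frac{e^{-\mu l_t(b_i)}}{Z_t}\Big)\\
&\ge\frac1{k!}\exp\Big(\mu\sum_{t=1}^T\langle\pi_t,l_t\rangle-\mu\sum_{i=1}^kL_i(b_i)-\frac{\mu^2T}{8}\Big)\\
&\ge\frac1{k!}\exp\Big(\mu(R_T-k)-\frac{\mu^2T}{8}\Big).
\end{aligned} \tag{5}
$$

Taking logarithms gives (3).

At the stated rate, $B=\log(k^k)/\mu+\mu T/8$, so $k!\le k^k$ gives $R_T\le B+k$. If $T\ge128k\log k$, then $\mu\le1/4$. The AM–GM inequality now gives $k!\le\big(\frac{k+1}{2}\big)^k\le\big(\frac{3k}{4}\big)^k\le k^ke^{-\mu k}$, which cancels the additive $k$ in (3). ∎

When $k=1$, the player always plays $b_1$, so (4) gives $R_T\le1=B+k$. When $k\ge2$, the inequality $k\le\sqrt{Tk}$ shows that $R_T=\mathcal O(\sqrt{Tk\log k})$ with no restriction on $T$.

The proof also explains the shape of the bound. Choosing one strategy for each window gives $k!$ compound strategies, and OSO behaves like a single run of MWU over them. The quantity $B$ is the usual MWU bound for $k^k$ experts.

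A little more use of Lemma 1 handles short horizons.

**Proposition 1.** *With $\mu=\sqrt{8k\log(k)/T}$, inequality (1) holds for every loss sequence, for all but finitely many pairs $(k,T)$ with $k\ge2$.*

*Proof.* Theorem 1 covers $\mu\le1/4$. If $\mu\ge4$, then $B=\mu T/4\ge T\ge R_T$. In the remaining range, $\frac12k\log k<T<128k\log k$. By compactness, the strict inequality in Lemma 1 has a uniform margin $\delta>0$ over $(p,\mu)\in[0,1]\times[1/4,4]$. Keeping this margin in (5) gives

$$
R_T\le B+k-\frac{\delta T}{\mu}\le B+k-\frac{\delta k\log k}{8}.
$$

Any exception therefore has $k<e^{8/\delta}$ and $T<128k\log k$. ∎

**Remark 1 (Some Exceptions Are Unavoidable).** Take $n>T$, and let $l_t$ equal $1$ on $\Pi_t$ and $0$ elsewhere. Every round adds a strategy, so $k=T$. The player loses $1$ in every round, while a strategy outside $\Pi_T$ loses nothing. Thus $R_T=k$, whereas $B=k\sqrt{\log(k)/2}<k$ for $1\le k\le7$. No choice of learning rates makes (1) true for all $(k,T)$.

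**Remark 2 (The Setting of the Original Proof).** The proof in [5] assumes that each window's set contains a minimiser of $L_i$ over $\Pi$. When this holds, take that minimiser as $b_i$. The $+1$ in (4) and the $+k$ in (3) disappear, and we obtain (1) for every $k$ and $T$.

Our argument also covers the rates $\mu_i=\sqrt{8\log(i)/|T_i|}$ implicit in [5]. For $i\ge2$, the $i$-th factor in (5), taken at rate $\mu_i$, is at most one. Hence, for every $\mu>0$,

$$
\sum_{t\in T_i}\langle\pi_t,l_t\rangle-L_i(b_i)\le\frac{\log i}{\mu_i}+\frac{\mu_i|T_i|}{8}\le\frac{\log i}{\mu}+\frac{\mu|T_i|}{8},
$$

because $\mu_i$ minimises the last expression. For $i=1$, the left side is zero. Summing and using (4) gives (3), so both conclusions of Theorem 1 hold for this tuning too.

### 4.2 Considering Unknown $k$ and $T$

Inequality (3) holds on every realised loss sequence, including one produced by an adaptive opponent. Its tuning, like that of [5], refers to the future. Restarting the standard horizon-free MWU bound of [2] in each window avoids this but loses a factor of $\sqrt2$. We keep the constant by letting the clock continue across restarts.

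We use the usual form of MWU for a varying rate, in which the current rate multiplies the whole accumulated loss:

$$
\pi_t(a)\propto\exp\Big(-\mu_t\sum_{s\in T_i,\ s<t}l_s(a)\Big),\qquad a\in\Pi_t,\quad t\in T_i. \tag{6}
$$

This agrees with (2) when the rate is constant. The first window needs no rate. For $t\in T_i$ with $i\ge2$, set

$$
\mu_t=\gamma_i\sqrt{\frac8t},\qquad \gamma_2=\sqrt{\frac{\log2}{2}},\qquad \gamma_{i+1}=\gamma_i+\frac{\log i}{2\gamma_i}. \tag{7}
$$

**Theorem 2.** *OSO with Equations (6) and (7) satisfies $R_T\le B+k$ for every loss sequence and every $T$. If $k\ge3$ and $T\ge288\,k\log k$, then $R_T\le B$.*

(The proof is in Appendix A.)

The rate in (7) depends only on the current round and the current size of the strategy set. Since $k\le n$, this learner has no regret against any adversary.

### 4.3 Online Double Oracle

In ODO both players run OSO, and the column player uses the losses $\mathbf 1-A^\top\pi_t$. Let $k_1,k_2$ be the sizes of their effective strategy sets, and let $\bar\pi,\bar c$ be their average strategies.

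**Corollary 1.** *If both players use Equations (6) and (7), then*

$$
\max_c\bar\pi^\top Ac-\min_\pi\pi^\top A\bar c\le\sqrt{\frac{k_1\log k_1}{2T}}+\sqrt{\frac{k_2\log k_2}{2T}}+\frac{k_1+k_2}{T}.
$$

*The last term can be omitted if $k_j\ge3$ and $T\ge288k_j\log k_j$ for $j=1,2$.*

*Proof.* When the two regrets are added, the realised payoffs cancel, leaving $T$ times the left side. Apply Theorem 2 to each player. ∎

The average strategies thus form an approximate Nash equilibrium, with error at most the right side.

### 4.4 Considering $\epsilon$-Best Responses

The accuracy of the oracle enters our proofs only through (4). Suppose its answer is within $\epsilon$ of optimal for the average loss in the current window. Then (4) becomes $L_i(b_i)\le L_i(a)+1+\epsilon|T_i|$. Consequently, the bounds in Theorems 1 and 2 and Proposition 1 hold with $\epsilon T$ added.

## 5 Conclusion

The regret bound of OSO follows from tracking one compound strategy whose initial probability is $1/k!$. The closing rounds of the windows cost at most $k$ in total. This cost cannot always be omitted, but the published bound absorbs it for all but finitely many pairs $(k,T)$ with $k\ge2$. The same leading constant is attainable with learning rates computed online.

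## Appendix A: Proof of Theorem 2

Choose $b_i$ as in Theorem 1, so that (4) holds. The player plays $b_1$ throughout the first window, which settles $k=1$. Assume $k\ge2$, and let $t_i$ be the last round of $T_i$.

**One window.** Fix $i\ge2$. Following [2, 4], define

$$
M(\mu,L)=-\frac1\mu\log\Big(\frac1i\sum_{a\in\Pi_{t_i}}e^{-\mu L(a)}\Big).
$$

By the power mean inequality, $M$ is nonincreasing in $\mu$. Also, $M(\mu,0)=0$ and $M(\mu,L)\le L(b_i)+\log(i)/\mu$.

Let $S_t=\sum_{s\in T_i,\,s\le t}l_s$. For $t\in T_i$, Lemma 1 and Equation (6) give

$$
\langle\pi_t,l_t\rangle\le M(\mu_t,S_t)-M(\mu_t,S_{t-1})+\mu_t/8 .
$$

The subtracted term is zero in the window's first round. In later rounds it is at least $M(\mu_{t-1},S_{t-1})$, because the rate decreases within a window. Summing over the window, and using $t^{-1/2}\le2(\sqrt t-\sqrt{t-1})$, we obtain

$$
\begin{aligned}
\sum_{t\in T_i}\langle\pi_t,l_t\rangle-L_i(b_i)
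&\le\frac{\log i}{\mu_{t_i}}+\sum_{t\in T_i}\frac{\mu_t}{8}\\
&\le\frac1{\sqrt2}\Big(\frac{\log i}{2\gamma_i}\sqrt{t_i}+\gamma_i\big(\sqrt{t_i}-\sqrt{t_{i-1}}\big)\Big)\\
&=\frac{\gamma_{i+1}\sqrt{t_i}-\gamma_i\sqrt{t_{i-1}}}{\sqrt2}.
\end{aligned}
$$

**All windows.** The last expression telescopes over $i=2,\dots,k$. Together with (4), this gives

$$
R_T\le\gamma_{k+1}\sqrt{T/2}+k. \tag{8}
$$

**The constant.** Since $\gamma_3=2\gamma_2$, we have $\gamma_3^2=2\log2$ and $\gamma_3>\log3$. For $i\ge3$, the map $x\mapsto x+\log(i)/(2x)$ is increasing on $[\log i,\infty)$. So $\gamma_i\ge\log i$ implies $\gamma_{i+1}\ge\log i+\frac12\ge\log(i+1)$. By induction, $\gamma_i\ge\log i$ for all $i\ge3$. For these $i$,

$$
\gamma_{i+1}^2-\gamma_i^2=\log i+\frac{(\log i)^2}{4\gamma_i^2}\le\log i+\frac14 .
$$

On the other hand, $(1+1/j)^j\ge9/4>e^{3/4}$ for $j\ge2$, so

$$
i\log i-(i-1)\log(i-1)=\log i+(i-1)\log\frac{i}{i-1}\ge\log i+\frac34 .
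$$

Comparing these increments for $i=3,\dots,k$, starting from $\gamma_3^2=2\log2$, yields

$$
\gamma_{k+1}^2\le k\log k-\frac{k-2}{2}.
$$

With (8), this proves $R_T\le B+k$.

Finally, if $k\ge3$, then $(k-2)/2\ge k/6$, and therefore

$$
B-\gamma_{k+1}\sqrt{T/2}\ge\sqrt{\frac T2}\cdot\frac{k/6}{2\sqrt{k\log k}}=k\sqrt{\frac{T}{288\,k\log k}}.
$$

For $T\ge288k\log k$, the right side is at least $k$, and (8) gives $R_T\le B$. ∎
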